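# Global Convergence of Powell's Multiplier Algorithm with Separate Penalty Factors in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard textbook form of Powell's multiplier algorithm, each constraint has its own penalty factor. The multiplier update is postponed, and the factors of the offending constraints are raised, until the violation meets a target that decreases at least geometrically. The factors may tend to infinity at unrelated rates. We prove that, for every convex program with finitely many constraints and a Kuhn–Tucker vector, the multipliers nevertheless converge from any starting point, along a path of finite length. No differentiability, second-order condition, or uniqueness is assumed. The minimizations may have a small relative error, together with absolute errors whose ratios to the targets are summable. The products of the largest factor and the target are also summable. Examples with two constraints show that the multipliers can diverge if the update is not postponed, or if factors are raised freely.

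## 1. Introduction

The method of multipliers goes back to Hestenes (Ref. 1) and Powell (Ref. 2). For the problem

$$\text{(P)}\qquad \text{minimize } f_0(x)\ \text{ over } x\in X\ \text{ subject to } f_i(x)\le 0,\quad i=1,\dots,m,$$

and a vector $r=(r_1,\dots,r_m)$ of positive penalty factors, it uses the Lagrangian

$$L_r(x,y)=f_0(x)+\sum_{i=1}^m\,[y_iu_i+r_iu_i^2], \tag{1}$$

where

$$u_i=\max\{f_i(x),\,-y_i/2r_i\}. \tag{2}$$

We call $u$ the *violation*. After minimizing $L_r(\cdot,y)$, one replaces $y$ by

$$y^+=y+2ru, \tag{3}$$

the product $ru$ being taken componentwise.

Powell supplemented (3) with a rule for the factors. We use the form given by Fletcher (Ref. 3, Section 12.2), and "Powell's algorithm" will always mean that form. The update is made only if the largest violation has fallen to a quarter of its previous value. Otherwise, the factors of the constraints that miss this target are multiplied by ten, and the minimization is repeated. Powell's convergence analysis for the multipliers is local and rests on second-order conditions.

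Rockafellar (Ref. 4) treated the convex case with one fixed factor. He proved that the multipliers converge globally, even when the Kuhn–Tucker vector is not unique and the minimization is inexact. He later allowed the common factor to vary (Ref. 5). His argument is that, apart from the errors, a step cannot increase the distance to any Kuhn–Tucker vector.

With separate factors, this distance has to be measured with the weights $1/r_i$. If the factors tend to infinity at different rates, the argument no longer shows even that the multipliers are bounded. The variable-metric theory of Refs. 6–7 requires metrics that are uniformly equivalent and whose changes satisfy a summability condition. The approach of Ref. 8 requires the Kurdyka–Łojasiewicz inequality, which a convex function need not satisfy (Ref. 9). For related multiplier algorithms, cluster points are studied under constraint qualifications in Ref. 10, and necessary conditions for bounded multipliers and factors are given in Ref. 11.

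We show here that Rockafellar's conclusion holds for Powell's algorithm, under the same hypothesis on the problem. We also obtain a general form of the numerical advantage for which the algorithm was designed. A pure penalty method normally needs factors of order at least $1/\eta$ to reach violation $\eta$. Powell's factors are $o(1/\eta)$, and in fact their products with the targets are summable.

The central observation is that a failed minimization carries information. When the largest factor has to be raised, the discarded trial certifies a gain in the dual objective. Because the targets decrease geometrically, this gain pays for all later motion made with that factor.

A geometric estimate then bounds the total of the gains. Its closest predecessors concern the length of self-contracted curves (Refs. 12–15). In particular, Ref. 13 gives finite length for exact proximal sequences, and hence for the case of a common factor and exact minimization. We borrow the use of an integrated support function from Manselli and Pucci (Ref. 12). Our sequences are not assumed to be self-contracted in any fixed norm, so the estimate we need is proved in full in Section 3. Section 4 shows that two natural relaxations of Powell's rule destroy convergence.

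## 2. Convergence Theorem

Let $X$ be a convex subset of a real vector space, and let $f_0,\dots,f_m$ be finite convex functions on $X$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and

$$Q_r(u)=\sum_i r_iu_i^2,\qquad Q_r^*(d)=\sum_i d_i^2/4r_i .$$

Fix $\gamma>1$, $0<\tau<1$, and $\sigma\ge0$. Choose any $y^0\in R^m$, any positive initial factors, and a first target $\eta_0>0$.

**Algorithm.** Cycle $k$ starts from $y^k$, $\eta_k$, the current factors $r$, and a tolerance $\alpha_k\ge0$.

*Step 1.* Find $x\in X$, with violation $u$, such that

$$L_r(x,y^k)\le\inf_X L_r(\cdot,y^k)+\alpha_k+\sigma Q_r(u). \tag{4}$$

*Step 2.* If $|u|_\infty>\eta_k$, multiply $r_i$ by $\gamma$ for every $i$ with $|u_i|>\eta_k$, and return to Step 1.

*Step 3.* Denote the current $x,u,r$ by $x^k,u^k,r^k$. Set $y^{k+1}=y^k+2r^ku^k$, and choose $\eta_{k+1}>0$ with

$$\tau|u^k|_\infty\le\eta_{k+1}\le\tau\eta_k . \tag{5}$$

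The classical choice is $\gamma=10$, $\tau=1/4$, exact minimization, and equality on the left of (5). In that case, one stops if $u^k=0$, since $x^k$ is then optimal. Prescribed targets $\eta_k=\tau^k\eta_0$ are also admitted. The proof further allows any factor to be raised, between minimizations, as far as the largest current factor. It therefore covers a single common factor as well.

Define

$$p(u)=\inf\{f_0(x)\mid x\in X,\ f_i(x)\le u_i\ \text{for all } i\},\qquad g(y)=\inf_u\{p(u)+\langle y,u\rangle\}. \tag{6}$$

The function $p$ is convex, and $\mu=p(0)$ is the optimal value in (P). The function $g$ is the ordinary dual objective. It is concave and upper semicontinuous, and $g\le\mu$. A *Kuhn–Tucker vector* is a $y$ such that $g(y)=\mu$, this value being finite. Let $Y$ be the set of these vectors, and put

$$R_k=\max_i r_i^k,\qquad \sigma_0=\tau^2(1-\tau)/(72\gamma m). \tag{7}$$

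**Theorem 2.1.** Suppose that $Y\neq\emptyset$ and $\sigma\le\sigma_0$. Then, every cycle ends after finitely many minimizations. Suppose also that

$$\beta=\sum_{k=0}^\infty\alpha_k/\eta_{k+1}<+\infty. \tag{8}$$

Then, the following statements hold.

(a) The sequence $\{y^k\}$ converges to a Kuhn–Tucker vector $y^\infty$. With a constant $C$ depending only on $m,\gamma,\tau$,

$$\sum_{k=0}^\infty|y^{k+1}-y^k|\le2\sqrt m\sum_{k=0}^\infty R_k\eta_k\le C\,[\operatorname{dist}(y^0,Y)+R_0\eta_0+\beta]. \tag{9}$$

(b) We have $f_i(x^k)\le\eta_k$ for $i=1,\dots,m$, and $|f_0(x^k)-\mu|=O(\eta_k)$. The number of minimizations through cycle $k$ is $O(\log(1/\eta_k))$.

(c) The factors remain bounded if $\alpha_k=O(\eta_{k+1}^2)$ and, for some $c>0$,

$$\mu-g(y)\ge c\operatorname{dist}(y,Y)^2\quad\text{for all } y \text{ near } y^\infty. \tag{10}$$

Convergence of the points $x^k$ themselves is not asserted. The constant $C$ furnished by the proof grows very rapidly with $m$.

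Apart from that constant and the initial term $R_0\eta_0$, estimate (9) cannot be improved. Any sequence of updates (3) that meets the same targets and converges to a point of $Y$ satisfies

$$2\sqrt m\sum R_k\eta_k\ge\operatorname{dist}(y^0,Y),$$

however its factors are chosen. As for $\beta$, take $X=R$, $f_0(x)=-x$, $f_1(x)=x$, $y^0=1$, and $\eta_k=\tau^k$. Step 1 may return $x=2\eta_k$ as long as $4r\eta_k^2\le\alpha_k$, and then return $x=0$. This forces $R_k\eta_k>\alpha_k/4\eta_k$.

Without (10), the factors can be unbounded. Take $X=R$, $f_0(x)=|x|^{3/2}-x$, $f_1(x)=x$, and $y^0\ne1$. For large $k$, the classical algorithm gives $|y^{k+1}-1|=\frac32|u^k|^{1/2}\ne0$. Hence, $2r^k|u^k|\ge\frac32|u^k|^{1/2}$, and $r^k\to\infty$. Adding a constraint that is always slack makes the ratio of the factors unbounded too.

The geometric part of the proof is the following lemma, established in Section 3.

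**Lemma 2.1.** Let $\bar y,z^0,z^1,\dots$ be points of $R^m$. Let $|v_k|\le1$ and $d_k\ge0$ satisfy

$$\langle v_k,w-z^k\rangle\ge d_k\quad\text{for } w=\bar y \text{ and for } w=z^l,\ l>k. \tag{11}$$

Suppose that $c>0$, $\lambda\ge1$, and

$$|z^0-\bar y|+\sum_{k<N}|z^{k+1}-z^k|\le c+\lambda\sum_{k<N}d_k\quad\text{for all } N\ge0. \tag{12}$$

Then, $\sum_k d_k\le\Lambda c$, where $\Lambda$ depends only on $m$ and $\lambda$.

We also need the proximal description of the minimization, as in Ref. 4. Expression (1) is the minimum of $f_0(x)+\langle y,u\rangle+Q_r(u)$ subject to $u_i\ge f_i(x)$. When $Y\ne\emptyset$, the function $p$ is proper. Fenchel's duality theorem (Ref. 16, Theorem 31.1) then shows that $g_r(y)=\inf_XL_r(\cdot,y)$ satisfies

$$g_r(y)=\inf_u\{p(u)+\langle y,u\rangle+Q_r(u)\}=\max_w\{g(w)-Q_r^*(w-y)\}. \tag{13}$$

Thus, $g_r(y)$ is nondecreasing in each $r_i$ and is at most $\mu$. Let $M_r(y)$ be the unique maximizer in (13). By strong concavity,

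$$g_r(y)\ge g(w)-Q_r^*(w-y)+Q_r^*(w-M_r(y))\quad\text{for all } w. \tag{14}$$

**Proof of Theorem 2.1.** Consider any execution of Step 1 in cycle $k$, successful or not. Write $y=y^k$, $y^+=y+2ru$, $z=M_r(y)$, and $\varepsilon=\alpha_k+\sigma Q_r(u)$. Since $p(u)\le f_0(x)$, condition (4) gives

$$p(u)+\langle y,u\rangle+Q_r(u)\le g_r(y)+\varepsilon. \tag{15}$$

Let $\bar y$ be the point of $Y$ nearest to $y^0$. From $g_r(y)\le\mu\le p(u)+\langle\bar y,u\rangle$, we get

$$(1-\sigma)Q_r(u)\le\alpha_k+2[Q_r^*(\bar y-y)\,Q_r(u)]^{1/2}.$$

The factors never decrease, so $Q_r(u)$ is bounded during the cycle. Step 2 raises $r_i$ only when $r_i\eta_k^2<Q_r(u)$. Therefore, the cycle is finite.

Next, for every $w$, we have the identity

$$\langle y,u\rangle+Q_r(u)=\langle w,u\rangle-Q_r^*(w-y)+Q_r^*(w-y^+). \tag{16}$$

Substituting it in (15), with $w=z$, yields

$$[p(u)+\langle z,u\rangle-g(z)]+Q_r^*(z-y^+)\le\varepsilon.$$

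The bracket is nonnegative, and $g(w)\le p(u)+\langle w,u\rangle$ for all $w$. Hence,

$$Q_r^*(z-y^+)\le\varepsilon,\qquad g(w)\le g(z)+\langle u,w-z\rangle+\varepsilon\quad\text{for all } w. \tag{17}$$

Let $z^k$, $\varepsilon_k$, $e_k$ be the values of $z$, $\varepsilon$, $Q_r(u)$ in the successful minimization of cycle $k$. Let $E_k$ be the largest value of $Q_r(u)$ over *all* minimizations of that cycle. Put

$$s_k=R_k\eta_k,\qquad A_k=\sum_{j\ge k}\alpha_j,\qquad b_k=A_k/\eta_{k+1}.$$

By (5) and (8), $\sum_kb_k\le\beta/(1-\tau)$.

*The gain certified by a trial.* Let $k\ge1$, and consider again any minimization in cycle $k$. Its factors satisfy $r^{k-1}\le r\le r^k$, so (17) gives $Q_r^*(z^{k-1}-y^k)\le\varepsilon_{k-1}$. Applying (14) with $w=z^{k-1}$, we obtain

$$g(z^k)\ge g_{r^k}(y^k)\ge g_r(y^k)\ge g(z^{k-1})-\varepsilon_{k-1}+Q_r^*(z-z^{k-1}).$$

On the other hand, splitting $y^+-y^k$ at the points $z$ and $z^{k-1}$ gives

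$$Q_r(u)=Q_r^*(y^+-y^k)\le3[\alpha_k+\sigma Q_r(u)+Q_r^*(z-z^{k-1})+\varepsilon_{k-1}].$$

Choose the minimization that attains $E_k$. Since $\sigma\le1/24$, these two inequalities imply

$$g(z^k)-g(z^{k-1})\ge E_k/6-\alpha_k-2\alpha_{k-1}-2\sigma e_{k-1}.$$

Summing, and using $e_j\le E_j$, we find that

$$g(z^l)-g(z^k)\ge E_{k+1}/12-2\sigma e_k-3A_k\qquad(l>k\ge0).$$

The same inequality holds with any point of $Y$ in place of $z^l$. The second part of (17) now gives

$$\langle u^k,w-z^k\rangle\ge E_{k+1}/12-3\sigma e_k-4A_k\quad\text{for } w\in Y\cup\{z^l\mid l>k\}. \tag{18}$$

*The use of Powell's rule.* Suppose that $R_{k+1}>R_k$. In cycle $k+1$, some factor was then raised from $R_{k+1}/\gamma$ because its constraint had $|u_i|>\eta_{k+1}$. Thus,

$$R_{k+1}>R_k\quad\text{implies}\quad R_{k+1}\eta_{k+1}^2\le\gamma E_{k+1}. \tag{19}$$

If instead $R_{k+1}=R_k$, then $s_{k+1}\le\tau s_k$. In both cases,

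$$E_{k+1}/\eta_{k+1}\ge(s_{k+1}-\tau s_k)/\gamma.$$

Moreover, $e_k\le mR_k|u^k|_\infty^2\le ms_k\eta_{k+1}/\tau$. With $\tau'=(1+\tau)/2$, it follows from (7) that the right side of (18) is at least $\eta_{k+1}D_k$, where

$$D_k=(s_{k+1}-\tau's_k)/12\gamma-4b_k .$$

If $D_k>0$, set

$$v_k=\tau u^k/(\sqrt m\,\eta_{k+1}),\qquad d_k=\tau D_k/\sqrt m.$$

Otherwise, set $v_k=0$ and $d_k=0$. Then, $|v_k|\le1$ by (5), and (11) holds.

Below, $C_1,C_2,C_3\ge1$ depend only on $m,\gamma,\tau$. The definition of $d_k$ gives $s_{k+1}\le\tau's_k+C_1(d_k+b_k)$, whence

$$\sum_{k\le N}s_k\le C_2\Big(s_0+\beta+\sum_{k<N}d_k\Big). \tag{20}$$

From Step 3 and (17), we also have

$$|y^{k+1}-y^k|\le2\sqrt m\,s_k,\qquad |z^k-y^{k+1}|\le2(R_k\varepsilon_k)^{1/2}\le2s_k+b_k. \tag{21}$$

For the last inequality, note that $R_k\varepsilon_k\le s_kb_k+\sigma ms_k^2$ and $\sigma m\le1/4$. Combining (20) and (21), we arrive at

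$$|z^0-\bar y|+\sum_{k<N}|z^{k+1}-z^k|\le|y^0-\bar y|+C_3\Big(s_0+\beta+\sum_{k<N}d_k\Big).$$

This is (12). Lemma 2.1 and (20) therefore prove (9).

*The limit.* By (9) and (21), the sequences $\{y^k\}$ and $\{z^k\}$ have a common limit $y^\infty$. Also, $u^k\to0$ and $\varepsilon_k\to0$. Taking $w=\bar y$ in (17) shows that $g(z^k)\to\mu$. Upper semicontinuity gives $y^\infty\in Y$, which completes (a).

For (b), we have $f_i(x^k)\le u_i^k\le\eta_k$ and

$$\mu-\langle\bar y,u^k\rangle\le p(u^k)\le f_0(x^k)\le\mu+\alpha_k-\langle y^k,u^k\rangle, \tag{22}$$

where $\alpha_k\le\beta\eta_k$. Every unsuccessful minimization multiplies some factor by $\gamma$, and $R_k=O(1/\eta_k)$. Together with $\eta_k\le\tau^k\eta_0$, this bounds the number of minimizations as claimed.

For (c), let $\delta_k=\operatorname{dist}(z^k,Y)$. For large $k$, (10) and (17) give $c\delta_k^2\le|u^k|\delta_k+\varepsilon_k$. Since $2|u^k|\delta_k\le|u^k|^2/c+c\delta_k^2$, we deduce that

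$$|u^k|\delta_k\le|u^k|^2/c+\varepsilon_k.$$

Apply (18) at the point of $Y$ nearest to $z^k$. As $A_k=O(\eta_{k+1}^2)$, the result is

$$E_{k+1}/12\le4\sigma e_k+O(\eta_{k+1}^2)\le[4\sigma mR_k/\tau^2+O(1)]\,\eta_{k+1}^2 .$$

By (7) and (19), $R_{k+1}>R_k$ then implies $R_{k+1}\le\frac23R_{k+1}+O(1)$. Hence, $\{R_k\}$ is bounded. ∎

For smooth convex programs, Powell's conclusion of linear convergence with bounded factors thus needs no second-order condition and no good starting point.

**Corollary 2.1.** Let $X=R^n$, $Y\ne\emptyset$, $\sigma\le\sigma_0$, and $\alpha_k=O(\eta_{k+1}^2)$. Suppose that (P) has an optimal solution $\bar x$ near which $f_0,\dots,f_m$ have Lipschitz gradients. Then, (a) and (b) hold, and the factors remain bounded.

**Proof.** We verify (10) by a standard argument. Put

$$G(y)=\nabla f_0(\bar x)+\sum_i y_i\nabla f_i(\bar x),\qquad h(y)=-\sum_i y_if_i(\bar x).$$

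Then, $Y=\{y\ge0\mid G(y)=0,\ h(y)=0\}$. For $y\ge0$ in a bounded set, evaluate the ordinary Lagrangian at $\bar x-tG(y)$, with $t>0$ small and fixed. This gives

$$\mu-g(y)\ge h(y)+(t/2)|G(y)|^2,$$

where $h(y)\ge0$. By Hoffman's error bound for linear systems (Ref. 17), $\operatorname{dist}(y,Y)$ is at most a constant times $|G(y)|+h(y)$ for $y\ge0$. Since $g(y)=-\infty$ for other $y$, (10) follows. ∎

Convexity entered Theorem 2.1 only through $p$, and the relative error in (4) can absorb some nonconvexity. The next result applies, for example, when $p+\rho|\cdot|^2$ is convex and subdifferentiable at $0$. This is a global counterpart of the hidden convexity studied in Ref. 18.

**Corollary 2.2.** Let $X$ be any set and the $f_i$ any real-valued functions. Suppose that $q$ is a proper convex function with $\partial q(0)\ne\emptyset$ and that, for some $\rho\ge0$,

$$q(u)-\rho|u|^2\le p(u)\le q(u)+\rho|u|^2\quad\text{for all } u.$$

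Let $\sigma\le\sigma_0/4$, and let the initial factors be at least $12\rho/\sigma_0$. Then, every cycle is finite. If (8) holds, so do (a) and (b), with $-\partial q(0)$ in place of the set $Y$ of Kuhn–Tucker vectors.

**Proof.** Put $\kappa=\sigma_0/12$, so that $\rho|v|^2\le\kappa Q_r(v)$. For an execution of Step 1, let

$$\Phi=q+\langle y,\cdot\rangle+Q_r,\qquad \Delta=\Phi(u)-\inf\Phi.$$

By (4), for every $v$,

$$\Phi(u)\le\Phi(v)+\alpha_k+(\sigma+\kappa)Q_r(u)+\kappa Q_r(v).$$

Let $v$ run through a minimizing sequence for $\Phi$. Strong convexity at the midpoint of $u$ and $v$ gives $\limsup Q_r(u-v)\le2\Delta$. Hence, $\limsup Q_r(v)\le2Q_r(u)+4\Delta$, and

$$(1-4\kappa)\Delta\le\alpha_k+(\sigma+3\kappa)Q_r(u).$$

Therefore, $\Delta\le2\alpha_k+\sigma_0Q_r(u)$. This is (15) for the function $q$, with tolerances $2\alpha_k$ and $\sigma_0$. The proof of Theorem 2.1 now applies to $q$. The only further change is a term $-\rho|u^k|^2$ on the left of (22). ∎

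## 3. Length Estimate

Lemma 2.1 will be derived from an inequality for affine functions.

**Lemma 3.1.** For each $m\ge0$ and $0<\epsilon\le1$, there is a constant $K=K(m,\epsilon)\ge1$ with the following property. Let $a_1,\dots,a_N$ be affine functions on $R^m$, and let $v_1,\dots,v_N$ lie in a closed ball $B$ of radius one. Suppose that numbers $c_1,\dots,c_N$ and $h\ge0$ satisfy

$$a_l(v_k)\le c_k\quad\text{for } l>k,\qquad a_l(v_k)\le c_k+h\quad\text{for all } l,k. \tag{23}$$

Then,

$$\sum_{k=1}^N[a_k(v_k)-c_k]\le\epsilon\sum_{k=1}^{N-1}|\nabla a_{k+1}-\nabla a_k|+Kh. \tag{24}$$

**Proof.** We use induction on $m$. For $m=0$, the $a_k$ are constants, with $c_k\ge a_{k+1}$ and $c_N\ge a_1-h$. Thus, $K=1$ suffices.

Let $m\ge1$, and put $K'=K(m-1,\epsilon/4)$ and $\delta=\epsilon/8K'$. Write $\Delta_k=a_k(v_k)-c_k$. We may assume that all $\Delta_k>0$, since deleting the other indices preserves (23), does not decrease the left side of (24), and does not increase the right side.

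Call a set *thin* if it lies within distance $\delta$ of a hyperplane. Divide the indices into consecutive blocks $I_1,\dots,I_S$, making each in turn as long as possible subject to its points $v_k$ forming a thin set. For $s<S$, let $J_s$ consist of $I_s$ and the next index, and let $J_S=I_S$. Define

$$\ell_s=\sum_{k,k+1\in J_s}|\nabla a_{k+1}-\nabla a_k|,\qquad h_s=\max_{k,l\in I_s}[a_l(v_k)-c_k].$$

Then, $0<h_s\le h$, and $\sum_s\ell_s$ is the sum on the right of (24).

We first estimate one block. Let $H$ be a hyperplane within distance $\delta$ of its points, and let $\hat v_k$ be the projection of $v_k$ on $H$. These projections lie in a unit ball of $H$. For $k\in I_s$, set

$$t_k=\sum_{j<k}|\nabla a_{j+1}-\nabla a_j|,\qquad \hat a_k=a_k|_H-\delta t_k,\qquad\hat c_k=\hat a_k(\hat v_k)-\Delta_k .$$

Since $|\nabla a_l-\nabla a_k|\le|t_l-t_k|$, we have

$$\hat a_l(\hat v_k)-\hat c_k\le a_l(v_k)-c_k+\delta|t_l-t_k|-\delta(t_l-t_k).$$

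For $k,l\in I_s$, the right side is at most $h_s+2\delta\ell_s$, and it is nonpositive if $l>k$. The induction hypothesis gives

$$\sum_{k\in I_s}\Delta_k\le(\epsilon/4)\ell_s+K'(h_s+2\delta\ell_s)=(\epsilon/2)\ell_s+K'h_s. \tag{25}$$

If $h_s\le4\delta\ell_s$, this is at most $\epsilon\ell_s$. Call the remaining blocks with $s<S$ *deep*. It is enough to bound the sum of $h_s$ over the deep blocks by a multiple of $h$.

For this purpose, introduce the convex functions

$$\psi_{S+1}=\max_{1\le l\le N}a_l-h,\qquad\psi_s=\max\Big\{\psi_{s+1},\ \max_{l\in I_s}a_l\Big\}.$$

They are nonincreasing in $s$, and $\psi_1-\psi_{S+1}=h$. By (23), we have $\psi_{s+1}(v_k)\le c_k$ for $k\in I_s$, and $\psi_{s+1}(v_k)\le a_k(v_k)$ for $k\in J_s$.

Take a deep block, and choose $j,l\in I_s$ with $h_s=a_l(v_j)-c_j$. Then, $a_k(v_j)\le a_l(v_j)$ for every $k\in J_s$. This follows from the definition of $h_s$ if $k\in I_s$, and from (23) for the extra index. Since $|v_k-v_j|\le2$,

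$$a_k(v_k)-a_l(v_k)\le2\ell_s\le h_s/2\delta\qquad(k\in J_s).$$

The convex function $\psi_{s+1}-a_l$ is therefore at most $h_s/2\delta$ on

$$T=\operatorname{conv}\{v_k\mid k\in J_s\}.$$

At $v_j$, it is at most $-h_s$. As $\delta\le1/8$ and $\psi_s\ge a_l$, it follows that

$$\psi_s-\psi_{s+1}\ge h_s/4\quad\text{on } (1-\delta)v_j+\delta T\subset B. \tag{26}$$

The set $T$ is not thin. We can thus select $m+1$ of its points in succession, each after the first being farther than $\delta$ from the affine hull of its predecessors. Hence, $\operatorname{vol}T\ge\delta^m/m!$, and the set in (26) has volume at least $\delta^{2m}/m!$. Integrating over $B$, whose volume is at most $2^m$, we obtain

$$\sum_{s\ \text{deep}}h_s\le2^{m+2}\,m!\,\delta^{-2m}h.$$

The last block has $h_S\le h$. Summing (25) proves (24) with $K=K'(1+2^{m+2}m!\,\delta^{-2m})$. ∎

**Proof of Lemma 2.1.** Denote the left and right sides of (12) by $\ell_N$ and $t_N$. Put

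$$\xi_k=(\bar y-z^k)/t_k,\qquad a_k(v)=\langle v,\xi_k\rangle,\qquad c_k=a_k(v_k)-d_k/t_k .$$

Then, $|\xi_k|\le\ell_k/t_k\le1$, and $c_k\ge0$ by (11). For $l>k$, (11) also gives

$$\langle v_k,\bar y-z^l\rangle\le t_kc_k\le t_lc_k.$$

Thus, (23) holds with $h=1$. Furthermore,

$$|\xi_{k+1}-\xi_k|\le\frac{\ell_{k+1}-\ell_k}{t_{k+1}}+\ell_k\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)\le\frac{\ell_{k+1}}{t_{k+1}}-\frac{\ell_k}{t_k}+\frac{2\lambda d_k}{t_k}.$$

Let $S_N=\sum_{k\le N}d_k/t_k$. Lemma 3.1, with $\epsilon=1/4\lambda$, yields

$$S_N\le(1+2\lambda S_N)/4\lambda+K,$$

so that $S_N\le2K+1$. Since $t_{k+1}/t_k=1+\lambda d_k/t_k$, we conclude that $t_N\le c\exp[\lambda(2K+1)]$ for all $N$. This proves the lemma. ∎

## 4. Counterexamples

It is common to update the multipliers after every minimization and to use the test only for adjusting the factors. A rule of this type, with safeguards, appears in Ref. 10. One might also expect that raising factors beyond what the test demands would do no harm. Either change can prevent convergence.

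**Theorem 4.1.** Let $\gamma>1$ and $0<\tau<1$. For each of the following procedures, there is a convex program with two constraints, satisfying the Slater condition, on which $\{y^k\}$ fails to converge from suitable initial data. The set $X$ is compact, and all minimizations are exact and have unique solutions.

(i) Update (3) is made after every minimization. After minimization $k\ge1$, the factor $r_i$ is multiplied by $\gamma$ if $|u_i^k|>\tau|u^{k-1}|_\infty$, and is unchanged otherwise.

(ii) Update (3) is made with a suitable nondecreasing sequence $\{r^k\}$, for which every test $|u^k|_\infty\le\tau|u^{k-1}|_\infty$ is passed.

**Proof.** The multipliers will circle a square, as do the iterates in the coordinate-descent example of Bolte and Pauwels (Ref. 19). We describe a class of paths, realize each by a program, and then fit a path to each procedure.

*The paths.* Let $o=(3,3)$. Define unit vectors by $e_{-1}=(1,0)$, $e_0=(0,1)$, and $e_{j+2}=-e_j$. Put

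$$\omega_j=\tau10^{-j-2},\qquad n_j=e_j+\omega_{j+1}e_{j-1}.$$

The path consists of *sides* $j=0,1,\dots$. Side $j$ leads from $P_j$ to $P_{j+1}$ in finitely many steps (3), each with $u=-\nu n_j$ and $\nu>0$. Along the side, $\nu$ is nonincreasing, with first value $\nu_j^+$ and last value $\nu_j^-$. Call motion in the direction $-e_j$ *inward*, and motion in the direction $-e_{j-1}$ *lateral*. We require that

$$\langle P_j-o,e_{j-1}\rangle=1+\omega_{j-1},\qquad1+3\omega_j\le\langle P_j-o,e_j\rangle\le1+4\omega_j, \tag{27}$$

$$\nu_{j+1}^+\le\tau\omega_{j+1}\nu_j^-/2. \tag{28}$$

We also require that, at each point of side $j$, the inward displacement from $P_j$ be at most the lateral displacement. Such a path lies in the open positive quadrant and clusters at the four points $o+(\pm1,\pm1)$.

We claim that

$$\begin{aligned}\langle n_j,y-P_{j+1}\rangle&\ge\omega_{j+1}|y-P_{j+1}|&&\text{on side } j,\\ \langle n_j,y-P_{j+1}\rangle&\le-\omega_{j+1}|y-P_{j+1}|&&\text{on later sides.}\end{aligned} \tag{29}$$

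On side $j$, the vector $y-P_{j+1}$ is a nonnegative combination of $e_j$ and $e_{j-1}$. On side $j+1$, it equals $ae_{j-1}-be_j$ with $0\le a\le b$. On subsequent sides, its $e_j$-component is at most $\omega_{j+1}-\omega_j=-9\omega_{j+1}$, and its norm is less than $4$. In each case, (29) follows.

*The program.* Set

$$F_k=\sum_{l\ge k}\langle u^l,y^{l+1}-y^l\rangle,\qquad a_k(y)=F_{k+1}-\langle u^k,y-y^{k+1}\rangle .$$

The series converges by (28). We show that

$$a_k(y^l)\le F_l\quad\text{for all } k,l. \tag{30}$$

Let $G_j$ be the maximum of the $a_k$ over the steps of side $j$. Because $\nu$ is nonincreasing, $G_j$ is a convex function of $\langle n_j,y\rangle$ that interpolates the values $F_l$ on side $j$. Moreover,

$$G_j(y)\ge G_j(P_{j+1})+\nu_j^-\langle n_j,y-P_{j+1}\rangle,$$

with equality when the inner product is nonpositive.

Fix $N$, and suppose that $H=\max\{G_{j+1},\dots,G_N\}$ interpolates the $F_l$ on sides $j+1,\dots,N$. Then, $H(P_{j+1})=G_j(P_{j+1})$. By (28), $H$ has Lipschitz constant at most $\omega_{j+1}\nu_j^-$. Hence, (29) gives $H\le G_j$ on side $j$ and $G_j\le H$ on later sides. Downward induction on $j$ proves (30).

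Let $X\subset R^3$ be the closed convex hull of the bounded sequence $x^k=(-a_k(0),u^k)$, and let $f_0,f_1,f_2$ be the coordinate functions. The vectors $u^k$ positively span $R^2$, so the Slater condition holds.

By (30), $x^k$ minimizes $f_0+y_1^{k+1}f_1+y_2^{k+1}f_2$ over $X$. Identity (16), with $w=y^{k+1}>0$, shows that

$$L_{r^k}(x,y^k)\ge f_0(x)+\sum_iy_i^{k+1}f_i(x)-Q^*_{r^k}(y^{k+1}-y^k).$$

Equality holds exactly when $(f_1(x),f_2(x))=u^k$. Thus, $x^k$ is the unique minimizer, and the program generates the prescribed path.

*Procedure (ii).* Choose any points satisfying (27), and use one step per side. Given $\nu_j$, the equation $P_{j+1}-P_j=-2\nu_jr^jn_j$ determines positive factors $r^j$. Choose the $\nu_j$ successively, so small that (28) holds and the factors increase. Every test is then passed.

*Procedure (i).* Call a *run* a sequence of $N\ge2$ steps on side $j$ with a constant $\nu$, which is at most $\tau$ times the preceding value, if there is one. No factor is raised after the first step of a run. After each other step, only the inward factor is raised, since $\omega_{j+1}\le\tau$.

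Suppose that the inward and lateral factors start at $\rho$ and $\bar\rho$. The run then moves inward by $2\nu\rho\Gamma_N$ and laterally by $2N\nu\bar\rho\,\omega_{j+1}$, where

$$\Gamma_N=1+\frac{\gamma^{N-1}-1}{\gamma-1}\le\frac{\gamma^N}{\gamma-1}.$$

It leaves the inward factor at $\gamma^{N-1}\rho$.

Let $\rho_j,\bar\rho_j$ be the inward and lateral factors at the start of side $j$. The two coordinates exchange roles at a corner. Thus, $\rho_{j+1}=\bar\rho_j$, and $\bar\rho_{j+1}$ is the final inward factor of side $j$.

Side $j$ will consist of two runs. The first has $N_j$ steps, with $\nu_j^+$ chosen to make the lateral displacement $2+\omega_{j-1}+3\omega_{j+1}\le3$. Its inward displacement is at most $\omega_j$, provided that

$$\rho_j/\bar\rho_j\le N_j\omega_j\omega_{j+1}/(3\Gamma_{N_j}). \tag{31}$$

The second run has $N_j'$ steps, with $\nu_j^-$ chosen to bring $\langle y-o,e_j\rangle$ to $1+\omega_j$. Its inward displacement lies between $\omega_j$ and $3\omega_j$. Consequently, $\bar\rho_{j+1}\nu_j^-\ge(\gamma-1)\omega_j/2\gamma$, and

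$$\frac{\nu_{j+1}^+}{\nu_j^-}\le\frac{3\gamma}{(\gamma-1)N_{j+1}\,\omega_j\,\omega_{j+2}}.$$

This bound does not involve $N_j'$. We may therefore fix all the $N_j$ in advance so that (28) holds. We then choose $P_0$ and the initial factors to satisfy (27) and (31) for $j=0$.

Now choose the $N_j'$ successively. As $N_j'\to\infty$, we have $N_j'\nu_j^-\to0$ and $\bar\rho_{j+1}\to\infty$. For $N_j'$ large, it follows that $\nu_j^-\le\tau\nu_j^+$, that the second run moves laterally by at most $\omega_{j+1}$, and that (31) holds for $j+1$. In particular, $P_{j+1}$ satisfies (27).

Finally, the first run has nondecreasing inward increments and constant lateral increments. The ratio of inward to lateral displacement therefore never exceeds its final value, which is less than one. During the second run, the inward displacement from $P_j$ is at most $3\omega_j$, while the lateral displacement is at least $2$. All requirements on the path are met. ∎
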